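# The Price of Unknown Correlations in Online Maximum Entropy Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Online Cost-sensitive Maximum Entropy Sampling Problem (OCMESP) of Chen and Al Kontar (2025), an agent repeatedly selects some of $d$ correlated Gaussian tests, earns their joint entropy minus their cost, and sees only the selected outcomes. The best known regret is $\tilde O(\sigma d^3\sqrt T)$, where $\sigma$ bounds the condition number. A selected set reveals many pairs of tests that matter only for the value of *other* sets. We ask what these incidental pairs are worth. For every fixed $\sigma>1$, we prove that the coefficient of $\sqrt T$ in the minimax regret is at least $d^{3/2}e^{-O(\sqrt{\log d})}$ and is nevertheless $o(d^{3/2})$. The optimal exponent of the dimension is therefore $3/2$, but the rate is not a power of $d$. The lower bound embeds Behrend's progression-free sets in a covariance matrix close to a multiple of the identity. The upper bound applies the Ruzsa–Szemerédi induced matching theorem inside an analysis of Thompson sampling. We also obtain a leading term $4d^2\sqrt T$ that is free of the condition number, and show that walk-summable Gaussian fields have the smaller rate $\Theta(d\sqrt T)$.

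## 1. Introduction

An agent who runs several tests on one subject learns something about every pair of them. Few of these pairs have much effect on the joint entropy of the chosen tests. The others may still be useful later, because the relevance of a pair depends on which tests accompany it. Whether this by-product reduces the cost of learning depends on how pairs can be packed into sets of tests. This paper shows that the packing problem is a classical one from extremal combinatorics, and uses it to determine the exponent with which regret grows in the number of tests.

### 1.1. Motivating Application

An environmental agency has $d$ candidate monitoring sites and decides each day which ones to operate. Joint entropy is a standard measure of what a network delivers (Shewry and Wynn 1987, Zidek et al. 2002). The covariance of two sites can be measured only on days when both are running. A planner would like to know whether the cost of learning grows with the number of sites, with the number of pairs, or at some other rate, and which spatial models make it smaller.

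### 1.2. Brief Problem Description

Subjects $t=1,\dots,T$ have independent outcome vectors $\boldsymbol x^{(t)}\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ unknown. For each subject, the agent runs tests one at a time and may base each choice on everything seen so far. If it stops with the set $S$, it has observed $\boldsymbol x^{(t)}[S]$ and receives the unobserved reward
$$F_\Sigma(S)=\frac{|S|}{2}\log(2\pi e)+\frac12\log\det\Sigma[S]-\sum_{i\in S}c_i .$$
Here $\Sigma[S]$ is the principal submatrix and the costs $c_i$ are known. This is OCMESP with the price of one unit of information set to one.

### 1.3. Related Literature

Chen and Al Kontar (2025) introduced OCMESP and proved a high-probability regret bound of $\tilde O(\sigma d^3\sqrt T)$ for an elimination algorithm. Their analysis credits each subject with one pair, and they remark that more pairs are usually covered. We know of no later improvement and no earlier lower bound for this problem. Other bandit problems with unknown covariance seek the most correlated arms (Liu and Bubeck 2014) or the best arm for predicting the rest (Boda and Prashanth 2019). Harada et al. (2026) obtain $\sqrt T$ regret for testing problems such as stochastic Boolean function evaluation.

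The nearest general model is the combinatorial semi-bandit. Choosing $m$ of $K$ items costs $\tilde\Theta(\sqrt{mKT})$ (Audibert et al. 2014, Kveton et al. 2015), and Wen (2025) determines the rate when a graph on the items supplies side observations. Those results concern linear rewards. Here the reward is nonlinear, the unknowns are indexed by pairs, and the agent selects vertices. Moreover, every subset is feasible, so any combinatorial structure in a hard instance must come from the covariance matrix and the costs.

Our upper bound builds on the information-theoretic analysis of Thompson sampling by Russo and Van Roy (2016), and on its conversion to minimax bounds by Bubeck et al. (2015). The square-root potential is taken from Lattimore and Szepesvári (2019), and coordinatewise potentials appear in Bubeck and Sellke (2019). Our lower bound uses the graphs that Ruzsa and Szemerédi (1978) built from the sets of Behrend (1946). Hiding one special induced matching among many is a known device in streaming lower bounds (Goel et al. 2012). We disguise it with moment-matching priors, as in the estimation of $\ell_1$ norms (Lepski et al. 1999, Cai and Low 2011).

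### 1.4. Main Results and Our Contributions

1. **A lower bound with exponent $3/2$.** Even if the condition number is an arbitrarily small constant above one, every policy has worst-case regret at least $d^{3/2}e^{-O(\sqrt{\log d})}\sqrt T$ once $T$ is polynomially large in $d$ (Theorem 1). This includes policies that adapt within a subject.

2. **An upper bound below $d^{3/2}$.** There is a policy whose regret has leading term $14\sigma\rho(d)^{1/16}d^{3/2}\sqrt T$, where $\rho(d)\to0$ is the Ruzsa–Szemerédi density (Theorem 2). This halves the exponent in the previous bound.

3. **A leading term without the condition number.** The leading term for the same policy is also at most $4d^2\sqrt T$. In this bound, $\sigma$ enters only logarithmically, in a lower-order term.

4. **A natural class with linear dependence on $d$.** For walk-summable fields, the minimax rate is $\Theta(d\sqrt T)$ at fixed $\sigma$, the same as for independent tests (Theorem 3).

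Our guarantees concern expected regret. We make no claim of computational efficiency.

## 2. The General Online Maximum Entropy Sampling Problem

### 2.1. Minimax Formulation

Let $\mathcal C(d,\sigma)=\{\Sigma: I\preceq\Sigma\preceq\sigma I\}$. We take $0\le c_i\le 2+\log\sigma$, since a more expensive test never belongs to an optimal set. The clairvoyant always selects a maximizer $S^*(\Sigma)$ of $F_\Sigma$, with ties broken by a fixed rule. If the agent ends episode $t$ with the set $S_t$, its regret is
$$R_T=\sum_{t=1}^T\big(F_\Sigma(S^*)-F_\Sigma(S_t)\big).$$
For a class $\mathcal K\subseteq\mathcal C(d,\sigma)$, the minimax regret is
$$\mathfrak R_T(\mathcal K)=\sup_{c}\ \inf_{\text{policies}}\ \sup_{\Sigma\in\mathcal K}\mathbb E[R_T].$$

*Notation.* Throughout, $d,T\ge2$, and $C$ denotes an absolute constant that may change between appearances. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product.

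### 2.2. Incidental Pairs and Induced Matchings

The gradient of $\log\det\Sigma[S]$ is $\Sigma[S]^{-1}$, whose rows have Euclidean norm at most one. Thus only $O(d)$ pairs have a constant influence on the value of $S$, although up to $d^2$ pairs are observed. If only the influential pairs were observed, the problem would resemble a semi-bandit with $m=d$ and $K=d^2$, whose rate is $d^{3/2}\sqrt T$.

The incidental pairs fail to help when each competitive set avoids the pairs that are influential for the other competitive sets. This is the structure of induced matchings. A matching in a graph is *induced* if no other edge joins two of its vertices.

Let $\rho(d)\,d^2$ be the largest number of edges in a bipartite graph with $d$ vertices per side whose edges can be partitioned into at most $d$ induced matchings. Clearly $1/d\le\rho(d)\le1$. The induced matching theorem of Ruzsa and Szemerédi (1978) states that
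$$\rho(d)\to0\quad\text{as }d\to\infty .$$

### 2.3. Minimax Lower Bound

**Theorem 1.** *For every $\sigma>1$ there is $d_0(\sigma)$ such that, for all $d\ge d_0(\sigma)$ and $T\ge d^{24}$,*
$$\mathfrak R_T(\mathcal C(d,\sigma))\ \ge\ d^{3/2}e^{-C\sqrt{\log d}}\sqrt T .$$

We outline the argument here and give the proof in Appendix A.1. The exponent 24 has not been optimized.

The tests form a left, a middle and a right layer, coupled through a real Fourier matrix. Choosing the middle tests amounts to choosing a sign at each frequency. All sign patterns give the same determinant, but they give different inverses. For each shift $a$, one pattern makes the reward sensitive to the covariance of left test $i$ and right test $i+a$, for all $i$ simultaneously. A few very weak correlations then confine the optimal sets with shift $a$ to one induced matching of a Ruzsa–Szemerédi graph.

The agent now faces order $d$ separate problems, each with $d^{1-o(1)}$ unknown covariances. A near-optimal set gives information on only one of these problems, so a typical covariance is known only to accuracy about $\sqrt{d/T}$. We make one problem better than the others, and use moment matching to prevent the agent from finding it by pooling evidence across its edges. The loss is about $d^{1-o(1)}\sqrt{d/T}$ per subject.

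### 2.4. Methodology: Localize-Then-Sample

Our policy first spends $O(d^2(d+\log T))$ subjects locating $\Sigma$ up to a small multiplicative error. It then runs Thompson sampling.

> **Algorithm 1: Localize-Then-Sample (LTS)**
>
> **Input:** horizon $T$ and a prior $\nu$ on a finite set $\mathcal G\subseteq\mathcal C(d,\sigma)$.
>
> *Localize*
> 1. Run all tests on the first $n_0=\lceil C_0d^2(d+\log T)\rceil$ subjects, where $C_0$ is a large absolute constant.
> 2. Set $\hat\Sigma=n_0^{-1}\sum_{t\le n_0}\boldsymbol x^{(t)}\boldsymbol x^{(t)\top}$ and
> $$\mathcal B=\Big\{\Sigma'\in\operatorname{supp}\nu:\ \big(1-\tfrac1{20d}\big)\Sigma'\preceq\hat\Sigma\preceq\big(1+\tfrac1{20d}\big)\Sigma'\Big\}.$$
> If $\mathcal B$ is empty, run no further tests.
>
> *Sample*
>
> 3. For $t=n_0+1,\dots,T$, draw $\Sigma'$ from the current posterior conditioned on $\mathcal B$, and run the tests in $S^*(\Sigma')$.

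**Theorem 2.** *For all $d$, $T$, $\sigma\ge1$ and costs, some finite mixture of copies of Algorithm 1 satisfies, for every $\Sigma\in\mathcal C(d,\sigma)$,*
$$\mathbb E[R_T]\le\min\big\{14\,\sigma\,\rho(d)^{1/16}d^{3/2},\ 4d^2\big\}\sqrt T+Cd^3(d+\log T)\log(2\sigma).$$

The proof is in Appendix A.2. After localization, the reward is linear in $\Sigma$ up to lower-order terms. We split its gradient at a threshold $\eta$. The entries below $\eta$ are charged to the entropy of the optimal set and cost $O(\sigma\eta d^{3/2}\sqrt T)$. The entries above $\eta$, multiplied by $\eta$, form fractional matchings and are charged to a square-root potential. If they were expensive, independent draws from the posterior would produce a dense union of induced matchings, which the Ruzsa–Szemerédi theorem forbids.

Together, Theorems 1 and 2 give, for every fixed $\sigma>1$ and $d\to\infty$,
$$d^{3/2-o(1)}\ \le\ \liminf_{T\to\infty}\frac{\mathfrak R_T(\mathcal C(d,\sigma))}{\sqrt T}\ \le\ \limsup_{T\to\infty}\frac{\mathfrak R_T(\mathcal C(d,\sigma))}{\sqrt T}\ =\ o(d^{3/2}).$$

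The regret thus beats the semi-bandit benchmark by a factor that tends to infinity, but more slowly than any power of $d$. Dense Ruzsa–Szemerédi graphs are also necessary for Theorem 1. By Theorem 2, any lower bound $\delta d^{3/2}\sqrt T$ valid for all large $T$ implies $\rho(d)\ge(\delta/(14\sigma))^{16}$.

## 3. Walk-Summable Fields

The hard instance relies on cancellation. Many weak paths through the middle layer reinforce each other for one choice of tests and cancel for another. We now show that the extra factor $\sqrt d$ disappears in a standard class of models where all such paths are absolutely summable.

### 3.1. Problem Formulation

Write $\Sigma^{-1}=D-P$, where $D$ is diagonal and $P$ has zero diagonal. Let $|P|$ be the entrywise absolute value. The field is *walk-summable* if $D-|P|\succ0$ (Malioutov et al. 2006). Define
$$\mathcal W(d,\sigma)=\{\Sigma\succeq I:\ D-|P|\succeq\sigma^{-1}I\}.$$
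This is a subset of $\mathcal C(d,\sigma)$, because $u^\top\Sigma^{-1}u\ge|u|^\top(D-|P|)|u|$. It contains every member of $\mathcal C(d,\sigma)$ whose partial correlations are nonnegative or whose graphical model is a tree. No sparsity or knowledge of the graph is assumed.

### 3.2. Theory and Proof Sketch

**Theorem 3.** *For $\sigma>1$ and $T\ge(\log\sigma)^{-2}$,*
$$\tfrac1{16}d\sqrt T\ \le\ \mathfrak R_T(\mathcal W(d,\sigma))\ \le\ 4\sigma^2d\sqrt T+Cd^3(d+\log T)\log(2\sigma).$$

In this class, the single matrix $(D-|P|)^{-1}$ dominates all $2^d$ gradients entrywise, and its squared Frobenius norm is at most $\sigma^2d$. Effectively only $O(d)$ covariances matter, although order $d^2$ are unknown. The lower bound already holds for independent tests. The proof is in Appendix A.3.

## 4. Conclusion

At a fixed condition number, the minimax regret of OCMESP grows with the number of tests with exponent exactly $3/2$, and with exponent $1$ for walk-summable fields. Two questions remain open. The first is the size of the subpolynomial factor, which our bounds place between Behrend's density and a power of $\rho(d)$. The second is the exponent when $\sigma$ is unrestricted, which lies between $3/2$ and $2$.

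## Appendix A. Proofs of Theorems

### A.1. Proof of Theorem 1

Fix $\alpha\in(0,1/8]$ with $(1+3\alpha)/(1-3\alpha)\le\sigma$. Put $\beta=\alpha/8$ and $\tau=\alpha/d$. Throughout, $d$ is sufficiently large in terms of $\alpha$, and $o(1)$ refers to $d\to\infty$, uniformly in $T\ge d^{24}$.

Choose an odd prime $N\in[d/14,d/7]$. Behrend's theorem, applied to $\{1,\dots,\lfloor N/2\rfloor\}$, gives a set $B\subseteq\mathbb Z_N$ of size $k\ge Ne^{-C\sqrt{\log N}}$ in which $b+b''=2b'$ forces $b=b'=b''$.

**The tests.** There are $3N$ *twin pairs* $\ell_i^\pm$, $m_\omega^\pm$, $r_j^\pm$, with $i,\omega,j\in\mathbb Z_N$. There are also $N-1$ *selectors* $z_a$, with $a\in\mathbb Z_N\setminus\{0\}$. Any remaining tests are made independent of everything else, with known variance and zero net reward. The agent can simulate them, so we ignore them.

Let $s_a(\omega)$ be the sign of $\cos(2\pi a\omega/N)$, which is nonzero because $N$ is odd. Define the matching
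$$M_a=\big\{\{\ell^+_{a+b},\,r^+_{2a+b}\}:b\in B\big\}.$$
Let $V_a$ consist of $z_a$, the endpoints of $M_a$, all $\ell_i^-$ and $r_j^-$, and all $m_\omega^{s_a(\omega)}$. Then
$$\text{no edge of }M_{a'}\text{ lies inside }V_a\text{ when }a'\ne a.\tag{1}$$
Indeed, $a'+b=a+b'$ and $2a'+b=2a+b''$ give $b+b''=2b'$, and hence $a'=a$.

Call $S$ *valid of type $a$* if $z_a\in S\subseteq V_a$ and $S$ contains exactly one test from each twin pair. Call $S$ *invalid* if it is valid of no type.

**The base covariance.** Let $U$ be the orthogonal Hartley matrix,
$$U_{i\omega}=N^{-1/2}\big(\cos(2\pi i\omega/N)+\sin(2\pi i\omega/N)\big).$$
Set $\Sigma_0=I+\alpha J+\beta K+\tau\Gamma$, with the following symmetric matrices.

- $J$ is the adjacency matrix of the twin pairs.
- $K(\ell_i^\pm,m_\omega^s)=U_{i\omega}$ and $K(r_j^\pm,m_\omega^s)=sU_{j\omega}$. Apart from the transposed entries, $K$ is zero elsewhere.
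- $\Gamma$ is the adjacency matrix of the graph joining each $z_a$ to every test outside $V_a$.

The columns of $K$ indexed by middle tests are orthogonal and have norm 2, so $\|K\|=2$. Since $\|\Gamma\|\le d$, we have $\|\Sigma_0-I\|\le9\alpha/4$.

Put $\kappa_v=\alpha^2/2$ for twins and $\kappa_v=\tau^2/2$ for selectors, and let
$$f_0(S)=\log\det\Sigma_0[S]+\sum_{v\in S}\kappa_v .$$

**Lemma 1 (Optimal sets and their gradients).** *All valid sets have the same value $f^*$ of $f_0$, and every invalid set has value at most $f^*-\tau^2/2$. There is a number $\gamma\in[\beta^2/2,1]$ such that, whenever $S$ is valid of type $a$ and contains an edge $e\in M_a$, the entry of $\Sigma_0[S]^{-1}$ at $e$ equals $\gamma$.*

*Proof.* Adding $v$ to $S$ changes $f_0$ by $\kappa_v+\log\operatorname{Var}(x_v\mid\boldsymbol x[S])$.

First consider sets without selectors. If the twin of $v$ is in $S$, the conditional variance is at most $1-\alpha^2$, so the change is at most $-\alpha^2/2$. Otherwise the conditional variance is at least $1-2\beta^2\|K\|^2=1-\alpha^2/8$, so the change is at least $\alpha^2/4$. Call a set with exactly one test from each twin pair a *transversal*. Any other selector-free set can be turned into a transversal by steps that each gain at least $\alpha^2/4$.

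Consider a transversal, and let $E$ be the diagonal matrix of its middle signs. Its covariance is $O(\Psi\otimes I_N)O^\top$, where
$$O=\operatorname{diag}(U,I,UE),\qquad \Psi=\begin{pmatrix}1&\beta&0\\ \beta&1&\beta\\0&\beta&1\end{pmatrix}.$$
The matrix $O$ is orthogonal, so every transversal has determinant $(1-2\beta^2)^N$. The left–right block of the inverse is $\frac{\beta^2}{1-2\beta^2}UEU^\top$.

Now add the selectors one at a time. A selector with no $\Gamma$-neighbor in the current set adds exactly $\tau^2/2$. A selector with such a neighbor adds at most $-\tau^2/2$. Any two selectors are neighbors. The selectors therefore contribute $\tau^2/2$ if $z_a\in S\subseteq V_a$ for some $a$, and at most zero otherwise. Since $\alpha^2/4\ge\tau^2/2$, the first claim follows.

In a valid set of type $a$, the selector is independent of the other tests and $E=\operatorname{diag}(s_a)$. Since $s_a$ is even,
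$$(UEU^\top)_{ij}=\frac1N\sum_\omega s_a(\omega)\cos\frac{2\pi\omega(j-i)}N .$$
Edges of $M_a$ have $j-i=a$. There the right side equals $N^{-1}\sum_\omega|\cos(2\pi\omega/N)|$, because $N$ is prime. This number does not depend on $a$ and is at least $N^{-1}\sum_\omega\cos^2(2\pi\omega/N)=1/2$. ∎

**The unknown covariances.** Let
$$\epsilon^2=\frac{N-1}{200\,T\log d}\le\frac dT .$$
Give each edge $e\in\bigcup_aM_a$ a parameter $\theta_e\in[-\epsilon,\epsilon]$. Let $\Theta$ be the symmetric matrix with these entries and zeros elsewhere, so that $\|\Theta\|_F\le d\epsilon\le d^{-10}$.

The spectrum of $\Sigma_\theta=\Sigma_0+\Theta/2$ lies in $[1-3\alpha,1+3\alpha]$. Our instance is $\Sigma=\Sigma_\theta/(1-3\alpha)\in\mathcal C(d,\sigma)$, with costs
$$c_v=\tfrac12\big(\log(2\pi e)-\log(1-3\alpha)-\kappa_v\big)\in[0,2].$$
Then $2F_\Sigma(S)=f_\theta(S):=\log\det\Sigma_\theta[S]+\sum_{v\in S}\kappa_v$.

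The mean value theorem gives $|f_\theta(S)-f_0(S)|\le d^{3/2}\epsilon\le\tau^2/8$ for all $S$. Consequently,
$$\text{an invalid set incurs regret at least }\tau^2/8.\tag{2}$$
For $S$ valid of type $a$, Taylor's theorem, (1) and Lemma 1 give
$$\Big|f_\theta(S)-f^*-\gamma\sum_{e\in M_a,\ e\subseteq S}\theta_e\Big|\le\frac{d^2\epsilon^2}2.\tag{3}$$
By choosing twins, a valid set of type $a$ can be made to contain any prescribed subset of the edges of $M_a$ and no others.

A sample from $\mathcal N(0,\Sigma_\theta)$ is the sum of $\xi/\sqrt2$, where $\xi\sim\mathcal N(0,I+\Theta)$, and an independent vector with the known law $\mathcal N(0,\Sigma_0-I/2)$. The agent can generate the second vector itself. It therefore suffices to prove the lower bound when testing $v$ reveals $\xi_v$.

Fix a policy for this model. We may assume that its expected regret is at most $d^{3/2}\sqrt T$ for every $\theta$, since otherwise there is nothing to prove.

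**A surrogate experiment.** Call a query of $v$ *informative for $e=\{u,v\}\in M_a$* if $u$ was queried earlier in the episode and all queries of the episode so far, including $v$, lie in $V_a$. In the surrogate experiment, such a query returns a draw from $\mathcal N(\theta_e\xi_u,1)$. Every other query returns a fresh $\mathcal N(0,1)$ variable.

By (1), this is well defined and all informative queries of one episode concern the same matching. Also by (1), the earlier endpoint $u$ of an informative query was itself queried uninformatively.

**Lemma 2 (Accuracy of the surrogate).** *Uniformly in $\theta$, the laws of the transcript in the true and surrogate experiments differ by $o(1)$ in total variation.*

*Proof.* Suppose that $v$ is queried after the set $S$. In the true experiment the answer is Gaussian with mean
$$\mu=\Theta[v,S](I+\Theta[S])^{-1}\xi[S]$$
and variance $1-w$. Here $0\le w\le2d\epsilon^2$ and $\mu^2\le4d\epsilon^2\|\xi\|^2$.

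If $S\cup\{v\}\subseteq V_a$ for some $a$, then $\Theta[S\cup\{v\}]$ is supported on a matching, and $\mu$ equals the surrogate mean. Otherwise the surrogate mean is zero and the episode must end with an invalid set. The conditional Kullback–Leibler divergence is at most $w^2$ in the first case and $w^2+\mu^2/2$ in the second.

Let $n_{\rm bad}$ count the invalid episodes. By (2), $\mathbb E n_{\rm bad}\le8\alpha^{-2}d^{7/2}\sqrt T$ in the true experiment. The chain rule, Cauchy–Schwarz and $\mathbb E\|\xi\|^4\le3d^2$ give
$$\mathrm{KL}\le4Td^3\epsilon^4+2d^2\epsilon^2\sqrt{3d^2T\,\mathbb E n_{\rm bad}}\le\frac{4d^5}T+\frac{12\,d^{23/4}}{\alpha T^{1/4}}=o(1).$$
Pinsker's inequality completes the proof. ∎

**Lemma 3 (Moment matching).** *For each integer $L\ge1$ there are laws $\phi_0,\phi_1$ on $[-\epsilon,\epsilon]$ whose moments agree up to order $2L-1$ and which satisfy*
$$g:=\mathbb E_{\phi_1}[\theta^+]-\mathbb E_{\phi_0}[\theta^+]\ge\frac{\epsilon}{4L^2}.$$

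*Proof.* For $|j|\le L$, put mass $2^{1-2L}\binom{2L}{L+j}$ at $\epsilon j/L$. Use the even $j$ for $\phi_0$ and the odd $j$ for $\phi_1$. The moments agree because the finite difference of order $2L$ annihilates polynomials of lower degree.

The sum $\sum_{j\ge1}(-1)^{j-1}j\binom{2L}{L-j}$ is the coefficient of $z^{L-1}$ in $(1+z)^{2L}(1+z)^{-2}$. It therefore equals $\binom{2L-2}{L-1}\ge4^{L-1}/(2L)$. Multiplying by $2^{1-2L}\epsilon/L$ gives the claim. ∎

Take $L=\lceil\log d\rceil$. Under the prior $\Pi_0$, all $\theta_e$ are independent with law $\phi_0$. The prior $\Pi_a$ is the same, except that the edges of $M_a$ have law $\phi_1$. Let $\mathbb Q_0$ and $\mathbb Q_a$ be the resulting laws of the surrogate transcript. Let $n_a$ count the episodes that end with a valid set of type $a$.

**Lemma 4 (The better matching stays hidden).** *There is an $a$ with $\mathbb Q_a(n_a\ge T/2)\le1/20+o(1)$.*

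*Proof.* Let $\chi_e$ be the sum of $\xi_u^2$ over all queries informative for $e$, where $u$ is the earlier endpoint. Define
$$\mathcal E_a=\{n_a\ge T/2\}\cup\Big\{\max_{e\in M_a}\chi_e>\epsilon^{-2}\Big\}.$$

Each episode increases $\sum_a\max_{e\in M_a}\chi_e$ by at most its largest squared uninformative answer. These answers can be read from a list of $d$ independent standard normals, whose largest square has mean at most $4\log(\sqrt2d)\le5\log d$. At most two values of $a$ have $n_a\ge T/2$. By Markov's inequality,
$$\sum_a\mathbb Q_0(\mathcal E_a)\le2+5\epsilon^2T\log d=2+\frac{N-1}{40}.$$
We can therefore fix $a$ with $\mathbb Q_0(\mathcal E_a)\le1/20$.

Stop the experiment just before answering the first query that would raise some $\chi_e$, $e\in M_a$, above $\epsilon^{-2}$. The stopped transcript, including that pending query, determines whether $\mathcal E_a$ occurs. We compare its laws under $\Pi_0$ and $\Pi_a$ by changing the prior of one edge at a time.

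Fix $e\in M_a$ and all the other parameters. Append to the stopped transcript one observation with law $\mathcal N\big(\theta_e\sqrt{\epsilon^{-2}-\chi_e},\,1\big)$, using the value of $\chi_e$ at the stop. This can only increase total variation distances. For every real $\theta$, the likelihood ratio of $\theta_e=\theta$ against $\theta_e=0$ is now
$$\Lambda(\theta)=\exp\big(\theta Z-\theta^2/(2\epsilon^2)\big)$$
for a statistic $Z$ that does not depend on $\theta$.

Write $\mathbb E_0$ for expectation under $\theta_e=0$. Since $\mathbb E_0\Lambda(\theta+\theta')=1$, we have $\mathbb E_0[\Lambda(\theta)\Lambda(\theta')]=e^{\theta\theta'/\epsilon^2}$. Hence
$$\mathbb E_0\Big(\int\Lambda\,d(\phi_1-\phi_0)\Big)^2=\sum_{j\ge2L}\frac1{j!}\Big(\int(\theta/\epsilon)^j\,d(\phi_1-\phi_0)\Big)^2\le\frac8{(2L)!}.$$
Changing the prior of one edge thus moves the law by at most $\sqrt{2/(2L)!}$ in total variation. Changing all $k$ edges moves it by at most $k\sqrt{2/(2L)!}=o(1)$. ∎

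**Proof of Theorem 1.** Draw $\theta$ from $\Pi_a$, with $a$ as in Lemma 4. By Hoeffding's inequality, with probability at least $1-2N\exp(-k/(128L^4))=1-o(1)$, every sum $\sum_{e\in M_{a'}}\theta_e^+$ is within $kg/4$ of its mean.

On this event, (3) shows that the best valid set of type $a$ exceeds every valid set of another type, in $f_\theta$, by at least
$$\gamma kg/2-d^2\epsilon^2\ge\gamma kg/4 .$$
Also $\gamma kg\le d\epsilon\le\tau^2$. Together with (2), this shows that every episode not counted in $n_a$ has regret at least $\gamma kg/8$.

By Lemmas 2 and 4, in the true experiment this event and $\{n_a<T/2\}$ hold together with probability at least $1/2$. The expected regret under $\Pi_a$ is therefore at least
$$\frac{T\gamma kg}{32}\ge\frac{\alpha^2k\sqrt{dT}}{C\log^{5/2}d}\ge d^{3/2}e^{-C\sqrt{\log d}}\sqrt T.\qquad∎$$

### A.2. Proof of Theorem 2

In this section $e=(i,j)$ ranges over the ordered pairs $[d]^2$, viewed as the edges of a complete bipartite graph. We use the convention $0/0=0$.

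**Lemma 5 (Fractional induced matchings).** *Let $S\subseteq[d]$ be random. For each value of $S$, let $X^S$ be a nonnegative matrix supported on $S\times S$ with all row and column sums at most one. Put $p_e=\mathbb E X^S_e$ and $\mu_e=\mathbb P(e\in S\times S)$. Then*
$$\sum_e\frac{p_e^{3/2}}{\mu_e}\le3\rho(d)^{1/4}d^{3/2}.$$

*Proof.* Write $\rho=\rho(d)$ and $h=\rho^{-1/2}\ge1$. We have $p_e\le\mu_e$ and $\sum_ep_e\le d$. The pairs with $\mu_e>h/d$ contribute at most
$$\sum_{e:\,\mu_e>h/d}\frac{p_e}{\sqrt{\mu_e}}\le d\sqrt{d/h}=\rho^{1/4}d^{3/2}.$$

Call the remaining pairs *rare*. A doubly substochastic matrix is a convex combination of partial permutation matrices (Mirsky 1959). So there is a random matching $M\subseteq S\times S$ with $\mathbb P(e\in M)=p_e$.

Draw $n=\lceil d/(2h)\rceil\le d$ independent copies $(S_a,M_a)$. Keep an edge of $M_a$ if it lies in no $S_b\times S_b$ with $b\ne a$. In the graph of kept edges, the kept part of each $M_a$ is an induced matching. Hence at most $\rho d^2$ edges are kept.

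A rare pair is kept with probability $np_e(1-\mu_e)^{n-1}\ge np_e/2$. It follows that $\sum_{e\text{ rare}}p_e\le4h\rho d$. By Cauchy–Schwarz, the rare pairs contribute at most
$$\sum_{e\text{ rare}}\sqrt{p_e}\le d\sqrt{4h\rho d}=2\rho^{1/4}d^{3/2}.\qquad∎$$

**The localized problem.** Let $\Sigma\sim\nu$ and run Algorithm 1. In Lemmas 6–8, we condition on the first $n_0$ samples and on the event $\Sigma\in\mathcal B$. The distribution sampled in step 3 is then the true conditional law of $\Sigma$.

Fix $\Sigma_\circ\in\mathcal B$. Every $\Sigma'$ in the convex hull of $\mathcal B$ satisfies
$$\big(1-\tfrac1{4d}\big)\Sigma_\circ\preceq\Sigma'\preceq\big(1+\tfrac1{4d}\big)\Sigma_\circ,\tag{4}$$
and the same inequalities hold for principal submatrices. Let $W^S$ be $\Sigma_\circ[S]^{-1}$ padded with zeros. For a symmetric matrix $A$, define
$$\tilde A_S=\Sigma_\circ[S]^{-1/2}A[S]\,\Sigma_\circ[S]^{-1/2},\qquad |A|_S=\|\tilde A_S\|_F .$$
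Note that $\|A[S]\|_F\le\sigma|A|_S$.

**Lemma 6 (Information in one episode).** *Take two distributions on $\mathcal B$ whose means differ by $A$. Let $q,q'$ be the corresponding mixture densities of $\boldsymbol x[S]$, and let $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. Then*
$$|A|_S^2\le16H^2(q,q')\le16\,\mathrm{KL}(q\|q').$$

*Proof.* Assume $|A|_S>0$. Put $G=\tilde A_S/|A|_S$, $z=\Sigma_\circ[S]^{-1/2}\boldsymbol x[S]$ and $Y=z^\top Gz-\operatorname{tr}G$. By (4), under any member of $\mathcal B$ we have $|\mathbb EY|\le1/4$ and $\operatorname{Var}Y\le2(5/4)^2$. So $\mathbb EY^2\le4$ under both mixtures. Cauchy–Schwarz gives
$$|A|_S^2=\Big(\int Y(q-q')\Big)^2\le H^2(q,q')\int Y^2\big(\sqrt q+\sqrt{q'}\big)^2\le16H^2(q,q').$$
The inequality $H^2\le\mathrm{KL}$ is standard. ∎

For $t>n_0$, let $\mathbb E_t$ and $\mathbb P_t$ condition on the history before episode $t$. Define
$$\bar\Sigma_t=\mathbb E_t\Sigma,\qquad\mu_t(S)=\mathbb P_t(S^*=S),\qquad A_t^S=\mathbb E_t[\Sigma\mid S^*=S]-\bar\Sigma_t,$$
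and $\mu_{t,e}=\mathbb P_t(e\in S^*\times S^*)$. Given the history, $S_t$ has law $\mu_t$ and is independent of $\Sigma$.

Let $I_t$ be the conditional mutual information between $S^*$ and the observation in episode $t$. Lemma 6 and the chain rule give
$$\sum_{S,S'}\mu_t(S)\mu_t(S')\,|A_t^S|_{S'}^2\le16I_t,\qquad\mathbb E\sum_t\sqrt{I_t}\le\sqrt{dT},\tag{5}$$
since the entropy of $S^*$ is at most $d$. The same argument, applied to the information about $\Sigma$, gives
$$\mathbb E\sum_t|\Sigma-\bar\Sigma_t|_{S_t}^2\le16\log|\mathcal G|.\tag{6}$$

For a family $X=(X^S)$ of matrices, with $X^S$ supported on $S\times S$, define the linear functional
$$\mathcal L(X)=\mathbb E\sum_t\sum_S\mu_t(S)\langle X^S,A_t^S\rangle .$$

**Lemma 7 (Three bounds on linear terms).**

*(a) We have $\mathbb E\sum_t\sum_S\mu_t(S)|A_t^S|_S\le4d^{3/2}\sqrt T$.*

*(b) If $|X_e^S|\le v_e$ for all $S$ and $e$, then $|\mathcal L(X)|\le4\sigma\|v\|_F\sqrt{dT}$.*

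*(c) If every $X^S$ is nonnegative with row and column sums at most one, then $|\mathcal L(X)|\le10\sigma\rho(d)^{1/8}d^{3/2}\sqrt T$.*

*Proof.* We omit the index $t$ when working within one episode.

(a) Write $|A|_S^2=\langle A,Q_SA\rangle$, where $Q_S$ is a positive semidefinite operator on symmetric matrices. Let $Q=\sum_S\mu(S)Q_S$, with pseudoinverse $Q^\dagger$. If $\mu(S)>0$, then $|A|_S^2\le\operatorname{tr}(Q^\dagger Q_S)\langle A,QA\rangle$. Moreover,
$$\sum_S\mu(S)\operatorname{tr}(Q^\dagger Q_S)=\operatorname{rank}Q\le d^2 .$$
Cauchy–Schwarz and (5) give $\sum_S\mu(S)|A^S|_S\le4d\sqrt{I_t}$. Now sum over $t$.

(b) The first inequality in (5) implies $\sum_e\mu_e\sum_S\mu(S)(A_e^S)^2\le16\sigma^2I_t$. Applying Cauchy–Schwarz twice,
$$\sum_ev_e\sum_{S:\,e\in S\times S}\mu(S)|A_e^S|\le\sum_ev_e\Big(\mu_e\sum_S\mu(S)(A^S_e)^2\Big)^{1/2}\le4\sigma\|v\|_F\sqrt{I_t}.$$
Again sum over $t$.

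(c) Let $p_{t,e}=\mathbb E_tX_e^{S^*}$. When $p_e>0$, tilt the posterior by the density $X_e^{S^*}/p_e$. Let $\delta_e$ be the resulting change in the mean of $\Sigma_e$, and set $\delta_e=0$ when $p_e=0$. Then
$$\sum_S\mu(S)\langle X^S,A^S\rangle=\sum_ep_e\delta_e .$$

Let $q_S$ and $q_S^e$ be the predictive densities of $\boldsymbol x[S]$ under the posterior and the tilted posterior. By Bayes' rule, $p_{t+1,e}$ equals $p_{t,e}\,q^e_{S_t}/q_{S_t}$ evaluated at the observation. Lemma 6 gives $H^2(q_S^e,q_S)\ge\delta_e^2/(16\sigma^2)$ whenever $e\in S\times S$. Therefore
$$\mathbb E_t\sqrt{p_{t+1,e}}=\sqrt{p_e}\Big(1-\frac12\sum_S\mu(S)H^2(q^e_S,q_S)\Big)\le\sqrt{p_e}\Big(1-\frac{\mu_e\delta_e^2}{32\sigma^2}\Big).$$

The potential $\sum_e\sqrt{p_{t,e}}$ lies in $[0,d^{3/2}]$. Telescoping yields
$$\mathbb E\sum_{t,e}\sqrt{p_{t,e}}\,\mu_{t,e}\,\delta_{t,e}^2\le32\sigma^2d^{3/2}.$$
Finally, Cauchy–Schwarz and Lemma 5 give
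$$\mathcal L(X)^2\le\Big(\mathbb E\sum_{t,e}\frac{p_{t,e}^{3/2}}{\mu_{t,e}}\Big)\cdot32\sigma^2d^{3/2}\le96\,\sigma^2\rho(d)^{1/4}d^3T.\qquad∎$$

**Lemma 8 (Linearization).** *The expected regret of the sampling phase is at most*
$$\tfrac12\mathcal L(W)+2d\sqrt T+8\log|\mathcal G|.$$

*Proof.* Put $A=\Sigma-\bar\Sigma_t$. By (4) and Taylor's theorem,
$$-|A|_S^2\le2F_\Sigma(S)-2F_{\bar\Sigma_t}(S)-\langle\bar\Sigma_t[S]^{-1},A[S]\rangle\le0 .$$
Use the upper inequality at $S^*$ and the lower inequality at $S_t$. The terms in $F_{\bar\Sigma_t}$ cancel in conditional expectation, since $S^*$ and $S_t$ have the same law. The linear term at $S_t$ has mean zero by independence. Thus
$$2\,\mathbb E_t[F_\Sigma(S^*)-F_\Sigma(S_t)]\le\sum_S\mu_t(S)\langle\bar\Sigma_t[S]^{-1},A_t^S[S]\rangle+\mathbb E_t|A|_{S_t}^2 .$$

By (4), the eigenvalues of $\Sigma_\circ[S]^{1/2}\bar\Sigma_t[S]^{-1}\Sigma_\circ[S]^{1/2}$ are within $1/d$ of one. Replacing $\bar\Sigma_t[S]^{-1}$ by $\Sigma_\circ[S]^{-1}$ therefore changes each inner product by at most $d^{-1/2}|A_t^S|_S$. Sum over $t$, and apply Lemma 7(a) and (6). ∎

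**Lemma 9 (From priors to the worst case).** *Let $\mathcal K\subseteq\mathcal C(d,\sigma)$. Suppose that $\frac12\mathcal L(W)+2d\sqrt T\le b$ in every localized problem arising from a finitely supported prior on $\mathcal K$. Then some finite mixture of copies of Algorithm 1 has expected regret at most $b+Cd^3(d+\log T)\log(2\sigma)$ at every $\Sigma\in\mathcal K$.*

*Proof.* The regret of one episode is at most $\Delta=Cd\log(2\sigma)$, so we may assume $T>n_0$.

Let $\zeta=(dT)^{-2}$, and let $\mathcal G$ be a maximal $\zeta$-separated subset of $\mathcal K$ in Frobenius norm. A volume bound gives $\log|\mathcal G|\le Cd^2\log(\sigma dT)$. For two members of $\mathcal K$ at distance at most $\zeta$, rewards differ by at most $\sqrt d\,\zeta/2$, and the laws of $T$ complete samples differ by at most $\zeta\sqrt T$ in total variation. The two expected regrets of any policy then differ by at most $1+\Delta$. It suffices to treat $\Sigma\in\mathcal G$.

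With probability at least $1-2e^{-u}$,
$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C\Big(\sqrt{\tfrac{d+u}{n_0}}+\tfrac{d+u}{n_0}\Big)$$
(Vershynin 2018, Theorem 4.6.1). For large $C_0$, it follows that $\mathbb P(\Sigma\notin\mathcal B)\le1/T$. By Lemma 8, for every prior $\nu$ on $\mathcal G$, the Bayesian regret of Algorithm 1 with input $\nu$ is at most
$$b'=b+8\log|\mathcal G|+(n_0+1)\Delta .$$

Let $r_\nu\in\mathbb R^{\mathcal G}$ list the expected regrets of that algorithm, so that $\langle\nu,r_\nu\rangle\le b'$. Suppose the convex hull of the vectors $r_\nu$ missed the open convex set $\{r:\max_\Sigma r(\Sigma)<b'+1\}$. A separating functional would have nonnegative coefficients and could be normalized to a prior $\nu$. This prior would satisfy $\langle\nu,r_\nu\rangle\ge b'+1$, a contradiction. So some finite mixture has regret below $b'+1$ throughout $\mathcal G$. ∎

**Proof of Theorem 2.** We have $\langle W^S,A\rangle=\operatorname{tr}\tilde A_S\le\sqrt d\,|A|_S$. Lemma 7(a) therefore gives $\mathcal L(W)\le4d^2\sqrt T$.

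For the other bound, let $\eta=\rho(d)^{1/16}$ and define
$$X_e^{S,\pm}=\eta\max\{\pm W_e^S,0\}\,\mathbf 1\{|W_e^S|>\eta\}.$$
Then $0\le X_e^{S,\pm}\le(W_e^S)^2$. Since $\|W^S\|\le1$, both families satisfy the hypothesis of Lemma 7(c). The remainder $W^S-\eta^{-1}(X^{S,+}-X^{S,-})$ has entries bounded by $\eta$, so Lemma 7(b) applies to it with $\|v\|_F=\eta d$. Hence
$$\mathcal L(W)\le\big(4\eta+20\rho(d)^{1/8}/\eta\big)\sigma d^{3/2}\sqrt T=24\,\sigma\rho(d)^{1/16}d^{3/2}\sqrt T .$$

Since $\rho(d)\ge1/d$, the term $2d\sqrt T$ is at most $2\sigma\rho(d)^{1/16}d^{3/2}\sqrt T$. It is also at most $2d^2\sqrt T$. Lemma 9 completes the proof. ∎

### A.3. Proof of Theorem 3

**Lemma 10 (A common envelope for the gradients).** *Let $\Sigma\in\mathcal W(d,\sigma)$ and $v=(D-|P|)^{-1}$. Then $|(\Sigma[S]^{-1})_{ij}|\le v_{ij}$ for all $S$ and all $i,j\in S$.*

*Proof.* Since $D-|P|\succ0$, the Perron–Frobenius theorem shows that $D^{-1}|P|$ has spectral radius below one. For any index set $V$, the Neumann series
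$$\big((D-P)[V]\big)^{-1}=\sum_{n\ge0}\big(D[V]^{-1}P[V]\big)^nD[V]^{-1}$$
is dominated in absolute value, entry by entry, by $\sum_{n\geq0}(D^{-1}|P|)^nD^{-1}=v$. Taking $V=[d]$ gives $(\Sigma[S]^{-1})_{ii}\le1\le\Sigma_{ii}\le v_{ii}$.

For $i\ne j$, let $\Xi$ be the conditional covariance of $(x_i,x_j)$ given $\boldsymbol x[S\setminus\{i,j\}]$. It is the $\{i,j\}$ block of the inverse above, with $V=([d]\setminus S)\cup\{i,j\}$. So $|\Xi_{ij}|\le v_{ij}$.

Also, $\Xi^{-1}$ is the $\{i,j\}$ block of $\Sigma[S]^{-1}\preceq I$, so $\det\Xi\ge1$. It follows that $|(\Sigma[S]^{-1})_{ij}|=|\Xi_{ij}|/\det\Xi\le v_{ij}$. ∎

**Proof of Theorem 3.** For the upper bound, apply Lemma 10 to $\Sigma_\circ$. Since $0\prec v\preceq\sigma I$, we have $\|v\|_F\le\sigma\sqrt d$. Lemma 7(b) gives $\mathcal L(W)\le4\sigma^2d\sqrt T$, and Lemma 9 applies with $b=4\sigma^2d\sqrt T$.

The lower bound is a standard hypercube argument. Put $\epsilon=1/(2\sqrt T)$ and draw independent uniform signs $u_i$. Take $\Sigma$ diagonal, with
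$$\Sigma_{ii}=\sqrt\sigma\,e^{u_i\epsilon},\qquad c_i=\tfrac12\log(2\pi e)+\tfrac14\log\sigma .$$
The condition on $T$ ensures that $\Sigma\in\mathcal W(d,\sigma)$. Test $i$ has net reward $u_i\epsilon/2$.

Even with all $T$ complete samples, the divergence of $u_i=1$ from $u_i=-1$ is $\frac T2(e^{2\epsilon}-1-2\epsilon)\le1/2$. By Pinsker's inequality, each decision on whether to include test $i$ is wrong with probability at least $1/4$. The expected regret is therefore at least $dT\epsilon/8=d\sqrt T/16$. ∎
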